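# α-Divergence With |α| ≤ 1 Is Bregman on Some Finite Statistical Model Exactly When α Is a Ratio of Odd Integers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The α-divergence is a Bregman divergence on positive measures, but for α ≠ ±1 it loses this property on the probability simplex. This paper asks whether the property can return on a statistical model, meaning a positive-dimensional family of strictly positive distributions on a finite set, in any coordinates. We prove that this is impossible unless α is a ratio of two odd integers. For |α| ≤ 1 the condition is also sufficient, and models of every dimension exist on sufficiently large sample spaces. Sufficiency for |α| > 1 is left open. For every α ≠ 0 and every finite order, there is nevertheless a one-parameter model on which the α-divergence agrees with a Bregman divergence to that order at a point.**

***Index Terms*—α-divergence, Ax–Schanuel theorem, Bregman divergence, canonical divergence, information geometry, real algebraic curve, statistical model.**

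## I. Introduction

Divergences are seldom applied to all probability distributions at once. In estimation and clustering, the points to be compared usually belong to a statistical model. Two properties are then desirable. An f-divergence does not increase when the data are coarse-grained. A Bregman divergence has coordinates in which cluster centers are averages and a Pythagorean theorem holds.

Let

$$\mathcal M_n=\{\boldsymbol m\in\mathbb R^n: m_i>0\},\qquad \mathcal P_n=\Big\{\boldsymbol p\in\mathcal M_n:\sum p_i=1\Big\}.\tag{1}$$

On the whole of $\mathcal P_n$, the two properties single out the Kullback–Leibler (KL) divergence. This goes back to Csiszár [1], and was strengthened by Jiao *et al.* [3] and Harremoës [4]. Amari [2] allowed nonlinear coordinates and showed that the f-divergences that are decomposable Bregman divergences on $\mathcal M_n$ are the α-divergences. For $\alpha\ne\pm1$, the simplex is a curved hypersurface of $\mathcal M_n$, and the restricted divergence is no longer Bregman. Nielsen [5] studies such restrictions as curved Bregman divergences.

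A curved hypersurface may still contain flat pieces of lower dimension. We therefore ask for which α there is a model in some $\mathcal P_n$ on which the α-divergence is again a Bregman divergence.

The closest work on submodels concerns their connections. Nagaoka [6] and Ohara and Ishi [7] classified the models that are autoparallel for two different α-connections, and Yuan [8] constructed α-flat statistical manifolds. Flatness of the connection does not settle our question, since every one-dimensional model is dually flat. We know of no earlier example on a finite set with $\alpha\neq\pm1$. The only earlier obstruction we know of for arbitrary models is the elementary one at $\alpha=0$, where it says that a sphere contains no segment.

The answer turns out to be arithmetic. No such model exists unless α is a ratio of two odd integers, and for $|\alpha|\le1$ models exist whenever α is such a ratio. Thus they exist for $\alpha=1/3$ and $3/5$, but not for $\alpha=1/2$, $2/3$, or $1/\sqrt2$. We do not decide existence for ratios of odd integers with $|\alpha|>1$. The result recalls the fact that the Euclidean plane embeds isometrically in a finite-dimensional $\ell_p$ space exactly when $p$ is an even integer; see [9].

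Section II reduces the problem to a rank condition on a curve. Section III excludes irrational α by Ax's transcendence theorem [10], and the rational values of the wrong parity by following an algebraic curve outside the simplex. Section IV proves existence, and Section V treats agreement to finite order.

## II. Bregman Models

### A. α-Divergence on a Model

Put $a=(1-\alpha)/2$ and $b=(1+\alpha)/2$. For $\alpha\neq\pm1$, the α-divergence in $\mathcal P_n$ is

$$D_\alpha[\boldsymbol p:\boldsymbol q]=\frac1{ab}\Big(1-\sum p_i^aq_i^b\Big).\tag{2}$$

Its limits at $\alpha=\mp1$ are the KL-divergence and its dual. Note that α is a ratio of odd integers if and only if $a$ is rational with odd denominator. Powers, products, and logarithms of vectors are taken componentwise.

A differentiable function ψ defines

$$D_\psi[\boldsymbol x:\boldsymbol x']=\psi(\boldsymbol x)-\psi(\boldsymbol x')-\nabla\psi(\boldsymbol x')\cdot(\boldsymbol x-\boldsymbol x'),\tag{3}$$

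which is a Bregman divergence when ψ is convex.

*Definition:* Let $\Omega\subset\mathbb R^d$, $d\ge1$, be nonempty, open, and convex. An injective map $\boldsymbol p:\Omega\to\mathcal P_n$ is a *Bregman model* for $D_\alpha$ if there is a differentiable convex ψ on Ω such that

$$D_\alpha[\boldsymbol p(\boldsymbol x):\boldsymbol p(\boldsymbol x')]=D_\psi[\boldsymbol x:\boldsymbol x'],\qquad \boldsymbol x,\boldsymbol x'\in\Omega.\tag{4}$$

Neither smoothness of $\boldsymbol p$ nor decomposability of ψ is assumed. For $\alpha=\pm1$ and $n\geq2$, $\mathcal P_n$ itself is a Bregman model [11]. In the proofs below we therefore take $\alpha\ne\pm1$.

### B. Reduction to an Arc

For a curve $\boldsymbol p(s)$ in $\mathcal P_n$, put

$$\theta(s)=\boldsymbol p(s)^a,\qquad\eta(s)=\boldsymbol p(s)^b,\qquad K(s,t)=\theta(s)\cdot\eta(t).\tag{5}$$

Let $U$ be the span of the differences $\theta(s)-\theta(s')$, and $V$ the span of the differences $\eta(t)-\eta(t')$.

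A real-analytic curve with $\dot{\boldsymbol p}\ne0$ is called a *Bregman arc* if the scalar product has rank one on $U\times V$. The rank cannot be zero, because

$$\dot\theta(s)\cdot\dot\eta(s)=ab\sum\dot p_i^2/p_i\ne0.\tag{6}$$

An equivalent condition is that

$$K(s,t)=A(s)+B(t)+x(s)y(t)\tag{7}$$

for some functions $A,B,x,y$. Indeed, taking differences in both variables of (7) gives rank at most one. Conversely, expanding $(\theta(s)-\theta(s_0))\cdot(\eta(t)-\eta(s_0))$ gives (7), with $A,x$ affine functions of θ and $B,y$ affine functions of η. The condition is unchanged when $a$ and $b$ are exchanged.

*Lemma 1:* $\mathcal P_n$ contains a Bregman model if and only if it contains a Bregman arc. For rational α, the arc may be taken to be a semialgebraic set.

*Proof:* Restrict a Bregman model to a segment of Ω. The resulting curve is continuous by (4), since $D_\alpha[\boldsymbol p:\boldsymbol q]\to0$ with $\boldsymbol q$ fixed forces $\boldsymbol p\to\boldsymbol q$. Also, (4) gives

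$$(\theta(s)-\theta(s'))\cdot(\eta(t)-\eta(t'))=ab\,(s-s')(\psi'(t)-\psi'(t')).\tag{8}$$

By injectivity, $\psi'$ is not constant. Hence the rank is one, and $U_0=U\cap V^\perp$ is a hyperplane of $U$. The curve lies in

$$\Gamma=\{\boldsymbol m\in\mathcal M_n:\ \boldsymbol m^a-\theta(s_0)\in U,\ \ \boldsymbol m^b-\eta(s_0)\perp U_0\}.\tag{9}$$

The Jacobian of $\boldsymbol m^b$ with respect to $\boldsymbol m^a$ is diagonal with nonzero entries of one sign, so it is definite on $U_0$. The second condition in (9) thus imposes $\dim U-1$ equations with independent differentials on $\theta(s_0)+U$. Therefore Γ is a one-dimensional analytic manifold, and it is semialgebraic when α is rational. Our continuous injective curve covers an open arc of Γ, which is a Bregman arc.

Conversely, take a Bregman arc, with $x,y$ affine in $\theta,\eta$. By (6), $\dot x\dot y\neq0$, so we may use $x$ as the parameter. The divergence then has the form $\psi(x)+\varphi(x')-x\chi(x')$. It vanishes at $x=x'$ together with its derivative in $x$. This gives $\chi=\psi'$ and (4). Finally, ψ is convex because $D_\alpha\ge0$. ∎

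## III. Nonexistence of Bregman Models

*Theorem 1:* If the real number α is not a ratio of two odd integers, then no $\mathcal P_n$ contains a Bregman model for $D_\alpha$.

By Lemma 1, it suffices to exclude Bregman arcs. There are two cases.

### A. Irrational α

We use the following case of Ax's theorem [10, Th. 3]. If $y_1,\dots,y_m$, $m\geq1$, are complex power series in one variable, without constant terms and linearly independent over $\mathbb Q$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+1.\tag{10}$$

Suppose a Bregman arc is defined near $s=0$. We shall deduce from $K(s,s)=1$ that $K(s,t)=1$ on an open set. Put

$$w(s)=\log\boldsymbol p(s)-\log\boldsymbol p(0),\qquad\gamma(s)=(aw(s),bw(s)).\tag{11}$$

Let $W\subset\mathbb R^n$ be the span of the vectors $w(s)$, and let $\rho=\dim W\geq1$. By analyticity, $W$ is also spanned by the vectors $\dot w(s)$ with $s$ in any subinterval. Let $T\subset\mathbb R^{2n}$ be the smallest subspace defined over $\mathbb Q$ that contains the curve γ.

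The $\mathbb Q$-span of the components of γ has dimension $\dim T$, and these components generate a field of transcendence degree at most ρ. Applying (10) to a basis chosen among them, we get

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\theta,\eta)\ge\dim T+1-\rho.\tag{12}$$

Let $Z$ be the real Zariski closure of the curve $(\theta(s),\eta(s))$. It is irreducible, and its dimension is at least the right-hand side of (12). For $s$ in some subinterval $J$, the curve consists of nonsingular points of $Z$. Near these points, $Z$ is an analytic manifold of dimension $\dim Z$ [12, Sec. 3.3]. Write $Z'$ for this manifold in the coordinates

$$(\xi,\zeta)=(\log\theta-\log\theta(0),\ \log\eta-\log\eta(0)).$$

Each integer linear equation of $T$ gives a binomial identity on the curve, and hence on $Z$. Thus $Z'$ is a submanifold of $T$, of codimension $e\le\rho-1$. The relations

$$\theta\in\theta(0)+U,\qquad\eta\in\eta(0)+V,\qquad\theta\cdot\eta=1\tag{13}$$

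also hold on $Z$.

For $s\in J$, define

$$U_s=\{\xi:\theta(s)\xi\in U\},\qquad V_s=\{\zeta:\eta(s)\zeta\in V\}.$$

By (13), the tangent space $E_s$ of $Z'$ at $\gamma(s)$ lies in $U_s\times V_s$. The positive-definite form $\sum p_i(s)\xi_i\zeta_i$ has rank one on $U_s\times V_s$, and both spaces contain $\dot w(s)$. Consequently,

$$U_s\cap V_s=\mathbb R\dot w(s),\tag{14}$$

$$\dim(U_s\cap W)+\dim(V_s\cap W)\le\rho+1.\tag{15}$$

For (15), recall that two subspaces of dimensions $d_1,d_2$ in a ρ-dimensional Euclidean space pair with rank at least $d_1+d_2-\rho$.

We first show that $W\times W\subset T$. Since $a$ is irrational, there is a field automorphism σ of $\mathbb C$ with $c=\sigma(a)\ne a$. Necessarily $c\neq0,1$. The complexification $T_{\mathbb C}$ is stable under σ and contains $(av,bv)$ for all $v\in W_{\mathbb C}$. It therefore contains the ρ-dimensional complex space

$$\{(cv,(1-c)v):v\in\sigma(W_{\mathbb C})\}.\tag{16}$$

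Because $e<\rho$, this space has a nonzero vector in common with $(E_s)_{\mathbb C}$. By (14), the corresponding $v$ is a multiple of $\dot w(s)$. Hence $T_{\mathbb C}$ contains both $(c\dot w,(1-c)\dot w)$ and $(a\dot w,b\dot w)$. It follows that $T$ contains $(\dot w(s),0)$ and $(0,\dot w(s))$. Varying $s$ in $J$ gives $W\times W\subset T$.

Now fix $s_0\in J$, and let $d_1,d_2$ be the two dimensions in (15) at $s_0$. We have

$$\rho+1\le2\rho-e\le\dim\big(E_{s_0}\cap(W\times W)\big)\le d_1+d_2\le\rho+1.\tag{17}$$

Equality holds throughout. Thus $Z'$ and $W\times W$ meet transversally in $T$, and near $\gamma(s_0)$ their intersection $Y$ is a manifold of dimension $d_1+d_2$.

Consider the set of $\xi\in W$ with $\theta(0)e^\xi\in\theta(0)+U$. The differential of its equations at $aw(s_0)$ has kernel $U_{s_0}\cap W$. Choosing $\rho-d_1$ equations with independent differentials, we see that the set lies locally in a $d_1$-dimensional manifold $Y_1$. The second relation of (13) gives, in the same way, a $d_2$-dimensional manifold $Y_2$.

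Locally $Y\subset Y_1\times Y_2$, and the dimensions agree, so $Y$ is open in $Y_1\times Y_2$. For $s,t$ near $s_0$, we have $aw(s)\in Y_1$ and $bw(t)\in Y_2$. Therefore $(\theta(s),\eta(t))\in Z$, and (13) gives $K(s,t)=1$. This contradicts (6).

### B. Even Denominator

In the remaining case, $a=k/N$ and $b=l/N$, where $N=k+l>0$ is even and $k,l$ are odd. By symmetry, assume $k>0$. Take a semialgebraic Bregman arc, and put $u_i=p_i^{1/N}$.

The arc $\boldsymbol u(s)$ lies on an irreducible real algebraic curve. Let $X$ be its nonsingular projective model. The real locus $X(\mathbb R)$ is a nonempty compact one-dimensional manifold without boundary. The $u_i$ are rational functions on $X$, and the map $\boldsymbol u$ is injective outside a finite set. The identities

$$\sum u_i^N=1,\qquad\sum u_i(s)^ku_i(t)^l=A(s)+B(t)+x(s)y(t)\tag{18}$$

extend to $X$ and $X\times X$ by Zariski density.

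Since $N$ is even, the first identity shows that the $u_i$ have no real poles. Neither has the nonconstant function $x$, which is affine in the $u_i^k$. Thus $x$ attains its maximum on $X(\mathbb R)$ at some point $P$. In a suitable analytic coordinate $z$ centered at $P$,

$$x=x(P)-z^{2m},\qquad m\geq 1.\tag{19}$$

Taking differences between $z$ and $-z$ in both variables of (18), we obtain, for small $z\ne0$,

$$\sum\big(u_i(z)^k-u_i(-z)^k\big)\big(u_i(z)^l-u_i(-z)^l\big)=0.\tag{20}$$

Suppose $l>0$. Both odd powers are strictly increasing on $\mathbb R$, so every term in (20) is nonnegative. Hence $\boldsymbol u(z)=\boldsymbol u(-z)$ for all small $z$, contrary to injectivity.

Suppose $l<0$. Write $u_i=c_iz^{\nu_i}+\cdots$ with $c_i\ne0$ and $\nu_i\ge0$. We claim that every $\nu_i$ is even. Let $\nu>0$ be one of these orders. The Laurent series $u_i(z)^ku_i(z')^l$ can contain the monomial $z^{k\nu}z'^{\,l\nu}$ only if $k\nu\ge k\nu_i$ and $l\nu\ge l\nu_i$, that is, only if $\nu_i=\nu$. The coefficient of this monomial on the left of the second identity in (18) is therefore

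$$\sum_{i:\,\nu_i=\nu}c_i^N>0.\tag{21}$$

By (19), every monomial on the right with both exponents nonzero has $z$-exponent $2m$. Thus $k\nu=2m$, and ν is even.

It follows that $u_i(z)$ and $u_i(-z)$ have the same sign. On each open half-line, the $k$th power is strictly increasing and the $l$th power is strictly decreasing. Every term of (20) is now nonpositive, and again $\boldsymbol u(z)=\boldsymbol u(-z)$. This completes the proof of Theorem 1. ∎

## IV. Existence of Bregman Models

Let $|\alpha|<1$ be a ratio of odd integers. Then $a=k/N$ and $b=l/N$, with $k,l$ positive integers and $N=k+l$ odd. In particular $k\ne l$. In looking for a Bregman arc, we may assume $k>l$.

### A. A Cone of Kernels

Let $R$ be the ring of real trigonometric polynomials, and put $x(s)=\sin s$. We write $f\otimes h$ for the kernel $f(s)h(t)$. For $u,h\in R$, define

$$g_u=u^k\otimes u^l,\qquad\Delta_h=k\,h\otimes1+l\,1\otimes h.\tag{22}$$

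Then $g_{uv}=g_ug_v$ and $g_{1+\tau h}=1+\tau\Delta_h+O(\tau^2)$.

Let $\mathcal C$ be the cone of finite nonnegative combinations of the $g_u$ with $u(0)>0$. These $u$ may change sign away from $s=0$. The span $\mathcal A$ of $\mathcal C$ is an algebra. On each finite-dimensional space of trigonometric polynomials, the map $u\mapsto g_u$ is polynomial. Hence $\mathcal A$ contains every $g_u$. It also contains every coefficient of $g_{u(\tau)}$, for any formal series $u(\tau)\in1+\tau R[[\tau]]$.

We seek a kernel of $\mathcal C$ in the subspace $\mathcal B$ defined by

$$\mathcal E=R\otimes1+1\otimes R+x\otimes R,\qquad\mathcal B=\{K\in\mathcal A\cap\mathcal E:K(s,s)\text{ is constant}\}.\tag{23}$$

Constant kernels are trivial solutions, so we look in the interior of the cone. Call $G\in\mathcal C$ an *order unit* if, for each $H\in\mathcal A$, we have $G+\varepsilon H\in\mathcal C$ for all sufficiently small $\varepsilon>0$.

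*Lemma 2:* $\mathcal C$ has an order unit.

The proof is given in the Appendix.

### B. Nonnegative Functionals

Let $L$ be a linear functional on $\mathcal A$ that is nonnegative on $\mathcal C$. We apply it to formal series coefficientwise.

*Lemma 3:* If $u\in1+\tau R[[\tau]]$ and $L(g_u)=0$, then $L(g_u\Delta_h)=0$ for all $h\in R$.

*Proof:* Otherwise, $L(g_u\Delta_h)=c\tau^j+O(\tau^{j+1})$ for some $j\geq0$ and $c\ne0$. For $v=u(1-c\tau^{j+1}h)$, we have

$$L(g_v)=-c^2\tau^{2j+1}+O(\tau^{2j+2}).\tag{24}$$

This remains true when $v$ is truncated after $\tau^{2j+1}$. For small real $\tau>0$, the truncation is an element of $R$ that is positive at $s=0$ and has $L(g_v)<0$. This is a contradiction. ∎

*Lemma 4:* If $L$ vanishes on $\mathcal B$, then $L=0$.

*Proof:* We proceed in four steps.

1) Since $1\in\mathcal B$, Lemma 3 with $u=1$ gives $L(\Delta_h)=0$ for every $h$. Given $K\in\mathcal A\cap\mathcal E$, put $h(s)=K(s,s)/N$. Then $K-\Delta_h\in\mathcal B$, so $L(K)=0$. Consequently, the space $\mathcal Z=\ker L+\mathcal E$ satisfies

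$$\mathcal Z\cap\mathcal A=\ker L.\tag{25}$$

2) Take $u=(1+\tau x)^{1/k}$ and put $\kappa=l/k$. The coefficients of

$$g_u=(1+\tau x)\otimes(1+\tau x)^\kappa$$

lie in $\mathcal A\cap\mathcal E$, so $L(g_u)=0$. By Lemma 3, the coefficients of $g_u\Delta_h$ lie in $\ker L$. Those of $g_u(1\otimes h)$ lie in $\mathcal E$. Thus the coefficients of $g_u(h\otimes1)$ lie in $\mathcal Z$, which means that

$$\binom\kappa j\,h\otimes x^j+\binom\kappa{j-1}\,(hx)\otimes x^{j-1}\in\mathcal Z,\qquad j\ge1,\ h\in R.\tag{26}$$

These binomial coefficients are nonzero, because κ is not a nonnegative integer. Induction on $j$, starting from $R\otimes1\subset\mathcal E$, gives

$$R\otimes\mathbb R[x]\subset\mathcal Z.\tag{27}$$

3) Take $u=\exp(\tau x)$, so that $g_u=\exp(\tau\Delta_x)$. By (25) and (27), $L(g_u)=0$. Lemma 3 gives $\Delta_x^j\Delta_h\in\mathcal Z$, and then (27) gives $\Delta_x^j(1\otimes h)\in\mathcal Z$. This kernel is $k^jx^j\otimes h$ plus terms in $x^i\otimes R$ with $i<j$. By induction,

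$$\mathbb R[x]\otimes R\subset\mathcal Z.\tag{28}$$

4) Let $u\in R$ satisfy $u(0)>0>u(\pi)$, and put $v(s)=-u(\pi-s)$. Both $g_u$ and $g_v$ belong to $\mathcal C$. Split $u^k=f_0+f_1$ and $u^l=h_0+h_1$ into even and odd parts under $s\mapsto\pi-s$. The even parts $f_0,h_0$ are polynomials in $x$. Since $N$ is odd,

$$g_u+g_v=2(f_0\otimes h_1+f_1\otimes h_0).\tag{29}$$

By (25), (27), and (28), $L(g_u)+L(g_v)=0$. Both terms are nonnegative, so $L(g_u)=0$.

Among trigonometric polynomials of degree at most $m$, where $m\ge1$, these $u$ form a nonempty open set. The polynomial $u\mapsto L(g_u)$ therefore vanishes identically, and $L=0$. ∎

### C. Construction of the Models

*Theorem 2:* Let $|\alpha|\le1$ be a ratio of two odd integers. There is an integer $n=n(\alpha)$ such that, for every $d\ge1$, $\mathcal P_{nd}$ contains a real-analytic $d$-dimensional Bregman model for $D_\alpha$.

*Proof:* The order units form a convex, algebraically open set, which is nonempty by Lemma 2. If it were disjoint from $\mathcal B$, the Hahn–Banach separation theorem would give a functional $L$ that vanishes on $\mathcal B$ and is positive on all order units. Since $H+\varepsilon G$ is an order unit for $H\in\mathcal C$, an order unit $G$, and $\varepsilon>0$, this $L$ would be nonnegative on $\mathcal C$. That contradicts Lemma 4.

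Let $K\in\mathcal B$ be an order unit. Then $K-\varepsilon g_{1+x}\in\mathcal C$ for small $\varepsilon>0$, so

$$K=\sum_{i=1}^nc_ig_{u_i},\qquad c_i>0,\quad u_i(0)>0,\quad u_1=1+x.\tag{30}$$

Its diagonal $\sum c_iu_i(s)^N$ is a constant $\lambda>0$. Near $s=0$, define

$$p_i(s)=c_iu_i(s)^N/\lambda.\tag{31}$$

This is an analytic curve in $\mathcal P_n$ with $\dot p_1(0)\ne0$. Its kernel (5) is $K/\lambda\in\mathcal E$, so it is a Bregman arc. By the proof of Lemma 1, it is a Bregman model after an analytic change of parameter. Let ψ be its potential.

With this parameter, the distributions

$$\frac1d\big(\boldsymbol p(x_1),\dots,\boldsymbol p(x_d)\big)\in\mathcal P_{nd}\tag{32}$$

form a Bregman model with potential $d^{-1}\sum\psi(x_j)$. For $\alpha=\pm1$, apply (32) to $\mathcal P_2$. ∎

*Corollary:* For $|\alpha|\le1$, the α-divergence has a Bregman model on some finite set if and only if α is a ratio of two odd integers.

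### D. The Case α = 1/3

Here a direct construction, independent of Lemmas 2–4, identifies the potential. Put $\omega=e^{is}$, and consider the curve

$$\xi=(v,x,z_1,z_2)\in\mathbb R^2\times\mathbb C^2,\qquad v=1-\cos s,\quad x=\sin s,\quad z_j=v\omega^j.\tag{33}$$

Every trigonometric polynomial of degree at most three is a unique affine function of the six real coordinates of ξ.

This applies to the entries of the Hermitian matrices $H_j=y_jy_j^*$, where $y_j=(1,1-\omega,\omega^j(1-\omega))^T$ and $j=1,2$. The cubic polynomial $\det H_j(\xi)$ vanishes with its gradient along the curve, because $H_j$ has rank one there. Its lowest-order part at $\xi=0$ is $4v^2-4|z_j|^2$. Define

$$F=3v^2+3x^2-v^3-3vx^2-\tfrac14(\det H_1+\det H_2).\tag{34}$$

The quadratic part $v^2+3x^2+|z_1|^2+|z_2|^2$ is positive definite. Along the curve, $F=2-2\cos^3s$, $\partial F/\partial x=6x\cos s$, and all other partial derivatives vanish. Let $\ell(\xi)$ be the affine function equal to $2-2\cos^3s$ on the curve. Then $\Psi=1+\varepsilon(F-\ell)$ equals one there.

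For small $\varepsilon>0$, there is a finitely valued random vector $Y\in\mathbb R^6$ with

$$\Psi(\xi)=E(1+Y\cdot\xi)^3.\tag{35}$$

Indeed, (35) prescribes the mean, a positive-definite covariance, and the third cumulant. Write the third cumulant as a sum of cubes $\sum(e_j\cdot\xi)^3$. Along the vectors $e_j$, take independent two-valued variables with mean zero, third moment one, and sufficiently small variance. Add independent symmetric two-valued vectors to complete the covariance, and then add the mean.

Let $Y$ take the values $Y_i$ with probabilities $\pi_i>0$, and put $p_i(s)=\pi_i(1+Y_i\cdot\xi(s))^3$ near $s=0$. These numbers are positive and sum to one. By (35), their kernel is $1-\frac13D_\Psi[\xi(s):\xi(t)]$. Hence

$$D_{1/3}[\boldsymbol p(s):\boldsymbol p(t)]=D_\psi[\sin s:\sin t],\qquad\psi(x)=-3\varepsilon(1-x^2)^{3/2}.\tag{36}$$

## V. Induced and Canonical Divergences

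A model whose α-geometry is dually flat carries two divergences in the sense of [2, Sec. V]. One is its own canonical Bregman divergence. The other is induced from $\mathcal M_n$ and equals $D_\alpha$. By Theorem 1, they cannot coincide on an open part of a positive-dimensional model unless α is a ratio of odd integers.

For $\alpha\ne0$, no test using a fixed number of derivatives at one point detects this obstruction on all finite sample spaces.

*Theorem 3:* Let $\alpha\ne0$ be real and let $m\ge2$. There are an integer $n$, an analytic curve $\boldsymbol p(s)$ in $\mathcal P_n$, and an analytic ψ with $\psi''(0)>0$ such that

$$D_\alpha[\boldsymbol p(s):\boldsymbol p(t)]=D_\psi[s:t]+O\big((|s|+|t|)^{m+1}\big).\tag{37}$$

*Proof:* Replacing α by $-\alpha$ exchanges the arguments of the divergence, and the Legendre transformation restores the form (37). Since $a\ne b$, we may therefore assume that $b/a$ is not a nonnegative integer.

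Repeat Section IV with

$$R=\mathbb R[s]/(s^{m+1}),\qquad x=s,\qquad(k,l,N)=(a,b,1),$$

defining $g_u$ for $u(0)>0$ by Taylor expansion. Lemma 3 and steps 1) and 2) of Lemma 4 remain valid, since $u\mapsto g_u$ is analytic and multiplicative and the binomial coefficients in (26) are nonzero. Now $R=\mathbb R[x]$, so (27) already gives $L=0$. The cone $\mathcal C$ has an order unit because its span is finite dimensional. Separation again gives $K\in\mathcal B$ of the form (30).

Represent the $u_i$ by polynomials of degree at most $m$. Then $\sum c_iu_i=\lambda$ exactly, and $p_i=c_iu_i/\lambda$ defines a curve in $\mathcal P_n$ with $\dot{\boldsymbol p}(0)\ne0$. On it, for some polynomials $\psi,\varphi,\chi$,

$$D_\alpha[\boldsymbol p(s):\boldsymbol p(t)]\equiv\psi(s)+\varphi(t)-s\chi(t)\pmod{s^{m+1},\,t^{m+1}}.\tag{38}$$

The divergence and its first derivatives vanish on the diagonal. Thus $\chi=\psi'+O(t^m)$ and $\varphi=t\chi-\psi+O(t^{m+1})$, which gives (37). Finally, $\psi''(0)$ is the Fisher information of the curve at $s=0$, and is positive. ∎

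## VI. Concluding Remarks

All α-divergences are Bregman on positive measures, and only the two KL-divergences remain so on the simplex. Statistical models give an intermediate answer. Within $[-1,1]$, the values of α that admit a Bregman model on a finite set are exactly the ratios of odd integers, a countable dense set. Our existence proof is local in the parameter and gives no bound on $n(\alpha)$.

Outside $[-1,1]$ we have proved only necessity. One of the exponents in (22) is then negative, so the sign changes used in (29) create poles, and the argument does not apply.

*Problem:* Does a Bregman model exist for every ratio of odd integers with $|\alpha|>1$? In particular, does one exist for the $\chi^2$-divergence, $\alpha=\pm3$?

## Appendix: Proof of Lemma 2

We use Pólya's theorem [13, Sec. 2.24]. If a real form $F$ is strictly positive on the standard simplex, then all coefficients of $(X_1+\dots+X_J)^mF$ are strictly positive for large $m$. The idea of applying this theorem modulo the relations of an algebra is known from work on the Positivstellensatz; see [14].

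A trigonometric polynomial of degree at most $m$ is a real binary form of degree $2m$ in $(\cos(s/2),\sin(s/2))$. Such a form is a product of real quadratic forms. Hence the kernels $g_u$ with $\deg u\le1$ generate the algebra $\mathcal A$. Choose a basis $g_0=1,g_1,\dots,g_J$ of their span, with $g_j=g_{u_j}$ and $u_j(0)>0$. Let $q_j$ be the quadratic form corresponding to $u_j$. In particular, $q_0$ is the sum of the squares of the two variables.

Consider the map

$$\Phi:\mathbb{CP}^1\times\mathbb{CP}^1\to\mathbb{CP}^J,\qquad\Phi(z,w)=\big[q_j(z)^kq_j(w)^l\big]_{j=0}^J.\tag{39}$$

For every real quadratic form $q$, the product $q(z)^kq(w)^l$ is a real linear combination of the components of Φ. Since $q$ can be chosen nonzero at any two given points, Φ is defined everywhere. Its image is a closed projective variety that is stable under conjugation. It is therefore the common zero set of real forms $F_1,\dots,F_r$, which we take of equal degree.

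We claim that the image has no real point with $X_0=0$. If $\Phi(z,w)$ is real, there is $c\ne0$ such that $c\,q(z)^kq(w)^l$ is real for every real $q$. Thus

$$c\,q(z)^kq(w)^l=\bar c\,q(\bar z)^kq(\bar w)^l\tag{40}$$

as polynomials in the coefficients of $q$. Evaluations at distinct projective points are nonproportional linear forms in these coefficients. Since $k\ne l$, unique factorization gives $z=\bar z$ and $w=\bar w$ in $\mathbb{CP}^1$. Then $q_0(z)q_0(w)\ne0$, proving the claim.

It follows that $F=\sum F_i^2$ satisfies $F(0,X_1,\dots,X_J)>0$ for every nonzero real vector $(X_1,\dots,X_J)$. It also satisfies $F(1,g_1,\dots,g_J)=0$. Multiply this identity by a large power of $g_1+\dots+g_J$. By Pólya's theorem, for some integer $e$ we obtain

$$\sum_{|\beta|=e}c_\beta g^\beta=\sum_{|\beta|<e}c'_\beta g^\beta,\qquad c_\beta>0\ \text{ for all }|\beta|=e,\tag{41}$$

where $g^\beta=g_1^{\beta_1}\cdots g_J^{\beta_J}\in\mathcal C$.

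Put $G=\sum_{|\beta|<e}g^\beta$. Call $H\in\mathcal A$ *bounded* if $\lambda G\pm H\in\mathcal C$ for some $\lambda>0$. The bounded elements form a linear space containing all monomials of degree less than $e$. Moreover, if a sum of elements of $\mathcal C$ is bounded, so is each summand.

Suppose all monomials of degree less than $e+j$ are bounded. Multiplying (41) by the monomials of degree $j$ shows that all monomials of degree $e+j$ are bounded. By induction, every element of $\mathcal A$ is bounded, and $G$ is an order unit. ∎
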